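# Repeating the Seen: Limits of Vocabulary Size Estimation from Bursty Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of vocabulary size are usually analyzed for independent tokens, although words arrive in bursts. We take the model in which Bhat and Sproat (2009) proved consistency, repeat each draw according to an unknown *burst law* common to all words, and ask when the frequency profile still reveals the vocabulary size. We give an estimator that knows the constants of the model but nothing about the bursts. It is consistent whenever the generating function of the burst law is entire or grows like a pole of order greater than one. Our main result is that this order cannot be lowered to one. For negative binomial bursts whose probabilities are known to within a factor $1\pm\epsilon$, uniformly consistent estimation is possible *if and only if* the shape parameter exceeds one. In particular it fails for geometric bursts. For bursts of fixed maximum length, the minimax relative error from $n$ draws is $\exp(-\Theta(\log n/\log\log n))$, as it is without bursts. For unrestricted bursts we find the exact limiting error, which is attained using only the number of observed types.

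## 1 Introduction

A corpus is often summarized by its frequency profile, which records how many word types occur once, twice, and so on. Vocabulary estimators read the number of unseen words off this profile. Bhat and Sproat (2009) showed that this can be done consistently when the tokens are independent and every word is rare. In running text, however, a word that has just been used tends to be used again. A word with count three may have been chosen three times, or chosen once and repeated twice. The two cases say different things about the unseen words, and a frequency list does not record which one occurred.

In this study we ask how far the consistency theorem extends to such samples. Both the word probabilities and the law of the repetitions are unknown, and both must be inferred from one profile. One might expect this to be hopeless without a parametric model. It turns out to be possible for a large nonparametric family of burst laws, including all bounded laws, Poisson laws, and negative binomial laws of shape greater than one (Theorem 1). For bounded bursts, the optimal error is as small as for independent tokens, up to a constant in the exponent (Theorems 2 and 4).

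The extension stops at the geometric law. For negative binomial bursts of shape at most one, we construct sources with different vocabulary sizes and the same limiting profile (Theorem 3). They have the same mean burst length, and all their burst probabilities agree to within any prescribed factor $1\pm\epsilon$. If the burst law is unrestricted, the whole profile is asymptotically worth no more, in the minimax sense, than the number of observed types (Theorem 5).

Throughout, the estimator sees only the profile, and all words share one burst law.

## 2 Previous Work

The relevant literature falls into three groups.

1. *Independent draws.* The scaling model comes from the theory of a Large Number of Rare Events, or LNRE (Baayen, 2001; Wagner et al., 2006). In this model Bhat and Sproat (2009) gave a consistent linear estimator, and Ohannessian et al. (2011) gave estimators that fit a Poisson mixture to the profile. Our estimator extends the latter idea by also fitting the burst law. Assuming only a lower bound on the probabilities, Wu and Yang (2019) found the optimal sample complexity up to constants, improving on Valiant and Valiant (2011). We use the method of two priors from that work. Mao and Lindsay (2007) showed that arbitrarily rare classes obstruct estimation. Our examples contain no such classes.

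2. *Burstiness in text.* Negative binomial and geometric laws are standard models for the repetitions of a word within a document (Church and Gale, 1995; Katz, 1996). Baroni and Evert (2007) showed empirically that repetition damages vocabulary extrapolation. They proposed a correction that uses document boundaries.

3. *Repeated observations.* The closest work is that of Chien et al. (2020), who estimate support size when each draw passes through a Poisson repeat channel. There the repetition law has a prescribed form. Buchmann and Grübel (2003) recover an unknown jump law from compound Poisson counts, but with a common rate and with the zero counts observed.

We know of no earlier result on vocabulary size in which the word probabilities and the burst law are both nonparametric. The analytic device of Section 3.5 is a form of the classical method of Pólya peaks and of Wiman–Valiron theory (Hayman, 1974). We prove what we need of it.

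## 3 An Estimator for Bursty Samples

### 3.1 A Scaling Formulation with Bursts

Fix $0<a<b<\infty$; these are the constants $\check c,\hat c$ of Bhat and Sproat. A *burst law* is a distribution on $\{1,2,\ldots\}$, identified with its generating function $h$. We write $f[k]$ for the coefficient of $z^k$ in a power series $f$.

A *source* consists of a number of draws $n$, a burst law $h$, and a distribution $\mathbb P$ on a finite vocabulary $\Omega$ such that

$$\frac an\le\mathbb P(\omega)\le\frac bn\qquad(\omega\in\Omega).$$

We draw $X_1,\ldots,X_n$ from $\mathbb P$ and $B_1,\ldots,B_n$ from $h$, all independently, and write the word $X_i$ down $B_i$ times. Let $\varphi_k$ be the number of types written exactly $k$ times, and let $V=\sum_{k\ge1}\varphi_k$. The choice $h(z)=z$ gives independent tokens.

An estimator is a function of the profile $(\varphi_k)_{k\ge1}$. It is not told $n$, which cannot be read off a frequency list. For a class $\mathcal H$ of burst laws, put

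$$\mathcal R_n(\mathcal H)=\inf_{\hat S}\ \sup\ \mathbb E\left|\frac{\hat S}{|\Omega|}-1\right|,$$

where the supremum is over sources with at least $n$ draws and $h\in\mathcal H$. The letters $c,C$ denote positive constants that depend only on $a$, $b$ and any parameters declared fixed.

**Definition 1** *A burst law $h$ with radius of convergence $\rho$ is* steep *if $\rho=\infty$, or if $\rho<\infty$ and*

$$\limsup_{x\uparrow\rho}\,(\rho-x)^r\,h(x)=\infty\quad\text{for some } r>1.$$

Bounded laws and zero-truncated Poisson laws are steep. The zero-truncated negative binomial law of shape $s>0$ and parameter $q\in(0,1)$,

$$h_{s,q}(z)=\frac{(1-qz)^{-s}-1}{(1-q)^{-s}-1},$$

is steep exactly when $s>1$. The case $s=1$ is the geometric law.

### 3.2 Profiles and their Limits

For a finite measure $\mu$ on $[a,b]$ with total mass $|\mu|$, define

$$G_\mu(u)=\int e^{y(u-1)}\,d\mu(y),\qquad F_\mu(u)=G_\mu(u)-G_\mu(0).$$

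Then $|\mu|=F_\mu(1)+G_\mu(0)$, and $F_\mu$ has nonnegative Taylor coefficients. The *rate measure* of a source is $\mu=\sum_\omega\delta_{n\mathbb P(\omega)}$, so that $|\mu|=|\Omega|\in[n/b,n/a]$. Write $\varphi(z)=\sum_{k\ge1}\varphi_kz^k$ and

$$\|f\|=|f(1)|+\sum_{k\ge1}2^{-k}|f[k]|.$$

**Lemma 1** *For every source with $n\ge C$ draws and rate measure $\mu$, with probability at least $1-\exp(-n^{1/3}/32)$,*

$$\|\varphi-F_\mu\circ h\|\le n^{2/3}.\tag{1}$$

**Proof:** The number of draws of $\omega$ is binomial. By Le Cam's inequality, its law is within total variation distance $b^2/n$ of the Poisson law with the same mean. With Poisson numbers of draws, the expectation of $\varphi$ would be $F_\mu\circ h$. Hence $\|\mathbb E\varphi-F_\mu\circ h\|\le C$.

Changing one pair $(X_i,B_i)$ affects at most two words. So $V$ and each $\varphi_k$ have variance at most $2n$, by the Efron–Stein inequality, and $\mathbb E\|\varphi-\mathbb E\varphi\|\le2\sqrt{2n}$. The same change moves $\|\varphi-\mathbb E\varphi\|$ by at most 4. McDiarmid's inequality with deviation $n^{2/3}/2$ finishes the proof. ∎

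### 3.3 The Estimator

Let $\mathcal B_d$ be the class of burst laws supported on $\{1,\ldots,d\}$. Find the least $d$ for which some finite measure $\hat\mu$ on $[a,b]$ and some $\hat h\in\mathcal B_d$ satisfy

$$\|\varphi-F_{\hat\mu}\circ\hat h\|\le V^{3/4}.\tag{2}$$

Choose any such pair and report $\hat S=|\hat\mu|$. If there is none, report $V$. In both cases $\hat S\le2V/(1-e^{-a})$, so the relative error is bounded by a constant.

Suppose that (1) holds and $n$ is large. Then $cn\le V\le n$. Replacing $B_i$ by $\min(B_i,\lceil\log_2n\rceil)$ changes $F_\mu\circ h$ by $O(1)$ in norm, so a pair satisfying (2) exists. Put

$$\mu_1=\mu/n,\quad\mu_2=\hat\mu/n,\quad h_1=h,\quad h_2=\hat h.$$

Here and below, $F_i,G_i$ belong to $\mu_i$, and

$$D=F_1\circ h_1-F_2\circ h_2,\qquad\Delta=G_1(0)-G_2(0).$$

For a constant $C_0=C_0(a,b)$ we then have

$$\|D\|\le2n^{-1/4},\qquad C_0^{-1}\le|\mu_i|\le C_0,\qquad|\mu_1|-|\mu_2|=D(1)+\Delta.\tag{3}$$

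It remains to show that $\Delta$ is small when $D$ is.

### 3.4 A Heuristic Derivation

The starting point is the pair of relations

$$D(z)=G_1(h_1(z))-G_2(h_2(z))-\Delta,\qquad|G_i(u)|\le|\mu_i|e^{-a(1-\operatorname{Re}u)}\quad(\operatorname{Re}u\le1).\tag{4}$$

Suppose that $D=0$. If some complex $z$ sends both $h_1(z)$ and $h_2(z)$ far into the left half-plane, then (4) forces $\Delta$ to be small.

On the positive axis $G_1$ and $G_2$ grow exponentially, so $D=0$ makes $h_1$ and $h_2$ nearly proportional where they are large. Near a pole of order $s$, a function takes large values throughout a sector of opening $\pi s$ inside its disc of convergence. This sector reaches the left half-plane exactly when $s>1$. The next section turns this into a proof that needs no regularity of the coefficients.

### 3.5 Peaks

Fix $r>1$. In this section $h_1,h_2$ are any power series with nonnegative coefficients and no constant term, and $g=h_1+h_2\ne0$ has radius of convergence $\rho\ge1$. For $\tau<\log\rho$ define

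$$M(\tau)=\max_{t<\tau}\,(\tau-t)^r\,g(e^t).$$

Let $t=\tau-\sigma$ be a maximizer and put $T=g(e^t)$. We call $(\tau,\sigma,T)$ a *peak*.

The function $\nu(t)=e^tg'(e^t)/g(e^t)$ is nondecreasing and at least 1. Differentiating at the maximum gives

$$\sigma=r/\nu(t)\le r,\qquad T=M(\tau)\,\big(\nu(t)/r\big)^r.\tag{5}$$

By maximality and the positivity of the coefficients,

$$|g(e^{\tau-\sigma\zeta})|\le T\,(\operatorname{Re}\zeta)^{-r}\qquad(\operatorname{Re}\zeta>0),\tag{6}$$

and the same bound holds for $h_1$ and $h_2$. The *window* of the peak is the interval $[e^{\tau-\sigma},e^{\tau-\sigma/2}]$. On it, $T\le g\le2^rT$.

**Lemma 2** *There is $\epsilon=\epsilon(a,b,r)\in(0,\frac12]$ with the following property. Suppose that $|h_1/g-\gamma|\le\epsilon$ on the window of a peak, for some $\gamma\in[\frac a{a+b},\frac b{a+b}]$. Then some $z$ with $|z|\le e^{\tau-\epsilon\sigma}$ satisfies $\operatorname{Re}h_i(z)\le-\epsilon T$ for both $i=1,2$.*

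**Proof:** Otherwise take a sequence of counterexamples with $\epsilon\to0$. For each, put $H_i(\zeta)=h_i(e^{\tau-\sigma\zeta})/T$ and $H=H_1+H_2$. By (5), $H(1)=1$ and $H'(1)=-r$.

By (6) and Montel's theorem, we may assume that the $H_i$ converge locally uniformly on $\operatorname{Re}\zeta>0$, and that $\gamma$ converges. The limits satisfy $H_1=\gamma H$ on $[\frac12,1]$ and hence everywhere. So also $H_2=(1-\gamma)H$.

If the limit had $\operatorname{Re}H\ge0$ throughout the half-plane, the Schwarz–Pick lemma would give $|H'(1)|\le\operatorname{Re}H(1)=1$. Since $r>1$, there is instead a point $\zeta_0$ with $\operatorname{Re}H(\zeta_0)<0$. Far enough along the sequence, $z=e^{\tau-\sigma\zeta_0}$ satisfies the conclusion, a contradiction. ∎

For $u>1$ define

$$\theta_i(u)=\frac1{u-1}\log\frac{G_i(u)}{|\mu_i|}.$$

This function takes values in $[a,b]$, and it is nondecreasing by Jensen's inequality. Put $I(T)=[aT/(3b),\,2^rT]$.

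**Lemma 3** *There are $\eta,T_0>0$, depending only on $a,b,r$, with the following property. Let $C_0^{-1}\le|\mu_i|\le C_0$, and let $(\tau,\sigma,T)$ be a peak with $T\ge T_0$. Suppose that*

1. *$|D(z)|\le e^{-T}$ for $|z|\le e^{\tau-\epsilon\sigma}$, with $\epsilon$ from Lemma 2, and*
2. *$\theta_1+\theta_2$ increases by at most $\eta$ over $I(T)$.*

*Then $|\Delta|\le Ce^{-cT}$.*

**Proof:** Let $x$ lie in the window, and abbreviate $h_i(x)$ to $h_i$. The first hypothesis and (4) give $G_1(h_1)=G_2(h_2)+O(1)$.

One of the $h_i$ is at least $T/2$. Comparing logarithms shows that the other is at least $aT/(3b)$, if $T_0$ is large. So both lie in $I(T)$, and $h_1\theta_1(h_1)=h_2\theta_2(h_2)+O(1)$. That is,

$$\frac{h_1}{g}=\frac{\theta_2(h_2)}{\theta_1(h_1)+\theta_2(h_2)}+O(1/T).$$

By the second hypothesis, the right side is within $O(\eta+1/T)$ of $\gamma=\theta_2(T)/(\theta_1(T)+\theta_2(T))$. For small $\eta$ and large $T_0$, Lemma 2 applies. Evaluating (4) at the point it provides gives $|\Delta|\le e^{-T}+2C_0e^{-a\epsilon T}$. ∎

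### 3.6 Consistency

**Theorem 1** *Consider any sequence of sources with $n\to\infty$ draws whose burst laws converge coefficientwise to a steep burst law $h$. Then $\hat S/|\Omega|\to1$ almost surely. Moreover, $\mathcal R_n(\mathcal H)\to0$ for every class $\mathcal H$ of steep laws that is compact in total variation.*

**Proof:** By Lemma 1 and the Borel–Cantelli lemma, (3) holds for all large $n$, almost surely. From any subsequence, extract a further one along which $\mu_1,\mu_2$ converge weakly and $h_2$ converges coefficientwise. Keep the same symbols for the limits, with $h_1=h$.

Each coefficient of $F_i\circ h_i$ is continuous under these convergences. So $F_1\circ h_1=F_2\circ h_2$ as power series. By (3), it suffices to show that the limiting $\Delta$ is zero.

All coefficients are nonnegative, so the identity holds at every $x\ge0$, with infinite values allowed. Hence $h_1$ and $h_2$ have the same radius of convergence $\rho$, and $D=0$ on $|z|<\rho$.

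Take $r$ from Definition 1, or $r=2$ if $\rho=\infty$. Then $M(\tau)\to\infty$ as $\tau\uparrow\log\rho$. Indeed, for $\rho=\infty$ we have $M(\tau)\ge h(e^{\tau-1})$. For $\rho<\infty$, the limit of $M$ is at least $(\log\rho-t)^rh(e^t)$ for every $t<\log\rho$, and this quantity is unbounded.

By (5), there are peaks with $T\to\infty$. Since $\theta_1+\theta_2$ is monotone and bounded, its increase over $I(T)$ tends to zero. Lemma 3 now gives $\Delta=0$.

For the last statement, recall that the relative error is bounded. Every sequence of sources with burst laws in $\mathcal H$ and with $n\to\infty$ has a subsequence to which the first statement applies. ∎

### 3.7 Uniform Rates for Bounded Bursts

The same estimator, which is not told $d$, has an explicit rate.

**Theorem 2** *Fix $r>1$. For all $n\ge C$ and $d\ge1$, every source with $n$ draws and $h\in\mathcal B_d$ satisfies*

$$\mathbb E\left|\frac{\hat S}{|\Omega|}-1\right|\le C\exp\left(-\frac{c\log n}{d^{\,r+1}\log\log n}\right).$$

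*In particular, $\mathcal R_n(\mathcal B_{d_n})\to0$ if $d_n\le(\log n)^{\kappa}$ for some $\kappa<\frac12$.*

**Proof:** We may assume (1), since its failure contributes negligibly. The true pair $(\mu,h)$ then satisfies (2), so $\hat h\in\mathcal B_d$. By (3), $|D|\le e^{-\Lambda}$ on $|z|\le\frac12$, where $\Lambda=\frac14\log n-\log2$. Put

$$M_0=\frac{c_0\Lambda}{d^{\,r+1}\log\Lambda},$$

with a small constant $c_0$ to be chosen. We show that $|\Delta|\le Ce^{-cM_0}$. This is trivial for bounded $M_0$, so we may assume that $M_0$ exceeds a large constant.

*Choosing a peak.* The function $M$ is continuous and increases from $0$ to $\infty$. Let $A=2^{r+2}b/a$ and $J=\lceil2(b-a)/\eta\rceil$. For $j=1,\ldots,J$, choose a peak $(\tau_j,\sigma_j,T_j)$ with $M(\tau_j)=M_0A^j$, and let $t_j=\tau_j-\sigma_j$.

We claim that $t_{j+1}\ge t_j$. If not, multiplying the two inequalities that express the maximality of $t_j$ and $t_{j+1}$ gives $(\tau_{j+1}-\tau_j)(t_{j+1}-t_j)\ge0$, a contradiction.

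So (5) gives $T_{j+1}\ge AT_j$, and the intervals $I(T_j)$ are disjoint. Over one of them, $\theta_1+\theta_2$ increases by at most $\eta$. Fix that peak. Since $1\le\nu\le d$,

$$\sigma\ge\frac rd,\qquad r^{-r}M_0\le T\le\frac{c_0A^J\Lambda}{d\log\Lambda}.$$

*Bounding $D$.* By (6), $|D|\le e^{CT}$ on the circle $|z|=e^{\tau-\epsilon\sigma/2}$. Since $g(x)\ge x$ for $x\ge1$, we have $\tau\le r+\log T\le C\log\Lambda$. Hadamard's three-circle theorem, applied between this circle and $|z|=\frac12$, gives

$$\log|D(z)|\le CT-\frac{\epsilon\sigma/2}{\tau+\log2}\,\Lambda\le CT-\frac{c\Lambda}{d\log\Lambda}\qquad(|z|\le e^{\tau-\epsilon\sigma}).$$

These constants do not depend on $c_0$. For small $c_0$, the right side is therefore at most $-T$. Lemma 3 gives the bound on $\Delta$, and (3) gives the theorem. ∎

## 4 Lower Bounds

### 4.1 Methodology

We construct two sources whose limiting profiles agree. The next lemma turns such a pair into a lower bound.

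**Lemma 4** *Fix $[a',b']\subset(a,b)$ and $C_1\ge1$. Let $\mu_1,\mu_2$ be measures on $[a',b']$ with masses in $[1/C_1,C_1]$, and let $h_1,h_2\in\mathcal H$. Then, for $n\ge C$,*

$$\mathcal R_n(\mathcal H)\ge\frac{\big||\mu_1|-|\mu_2|\big|}{|\mu_1|+|\mu_2|}-Cn\sum_k|D[k]|-Cn^{-1/3}.$$

**Proof:** Let $K=2C_1n/a$. Under hypothesis $i$, take as vocabulary the points $y_\omega$ of a Poisson process with intensity $K\mu_i$. Draw the word $\omega$ a Poisson$(y_\omega)$ number of times, with bursts from $h_i$.

The $\varphi_k$ are then independent Poisson variables with means $K(F_i\circ h_i)[k]$. So the two laws of the profile are within total variation distance $K\sum_k|D[k]|$.

Let $Y=\sum_\omega y_\omega$, and let $N$ be the total number of draws. Given the rates and $N$, the profile is that of $N$ independent draws from $(y_\omega/Y)$, with bursts from $h_i$. By Chebyshev's inequality, with probability $1-O(n^{-1/3})$, each of $|\Omega|$, $Y$ and $N$ is within $n^{2/3}$ of its mean. On this event $N\ge n$ and $Ny_\omega/Y\in[a,b]$, so we have a source of the required kind.

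Put $\ell_i(x)=\min\{C_1^2,\,|x/(K|\mu_i|)-1|\}$. An estimator with worst-case risk $R$ thus has $\mathbb E_i\ell_i\le R+O(n^{-1/3})$ for both $i$. On the other hand,

$$|\mu_1|\,\ell_1(x)+|\mu_2|\,\ell_2(x)\ge\big||\mu_1|-|\mu_2|\big|\qquad\text{for every }x.$$

Take expectations under hypothesis 1, and use the total variation bound on the second term. ∎

### 4.2 Negative Binomial Bursts

Let $\mathcal N(h,\epsilon)$ be the class of burst laws $\tilde h$ with $|\tilde h[k]-h[k]|\le\epsilon\,h[k]$ for every $k$.

**Theorem 3** *Fix $s>0$ and $q\in(0,1)$, and let $0<\epsilon<1$. If $s>1$, then $\mathcal R_n(\mathcal N(h_{s,q},\epsilon))\to0$. If $s\le1$, then*

$$\liminf_{n\to\infty}\mathcal R_n(\mathcal N(h_{s,q},\epsilon))\ge c\,\epsilon.$$

**Proof:** For $s>1$ the class is compact and consists of steep laws, so Theorem 1 applies. Now let $s\le1$.

*The word probabilities.* Fix $a<x<y<\min(b,3a/2)$. For small $\lambda>0$ put

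$$\mu_1=\delta_y+\lambda\delta_x,\qquad\mu_2=m\,\delta_w,$$

where $m$ and $w$ solve

$$mw=y+\lambda x,\qquad m(1-e^{-w})=1-e^{-y}+\lambda(1-e^{-x}).\tag{7}$$

These equations match the numbers of draws and of observed types. Their Jacobian at $(m,w)=(1,y)$ is $(1+y)e^{-y}-1\ne0$. So there is a smooth solution with $w=y+O(\lambda)$. Since $F_1(1)=F_2(1)$, differentiating (7) gives

$$\Delta=|\mu_1|-|\mu_2|=\frac{e^{y-x}-1-(y-x)}{e^y-1-y}\,\lambda+O(\lambda^2).\tag{8}$$

The coefficient of $\lambda$ is positive.

*The burst laws.* Take $h_1=h=h_{s,q}$. By (4), the equation $D=0$ reads $me^{w(h_2-1)}=G_1(h)-\Delta$. It is solved by

$$h_2=1-\frac{\log m}{w}+\frac yw(h-1)+\frac1w\log\big(1+E(h)\big),\tag{9}$$

where

$$E(u)=\lambda e^{(y-x)(1-u)}-\Delta e^{y(1-u)}.$$

We show that, for small $\lambda$, the last term of (9) is analytic on $|z|<1/q$ and has coefficients $O(\lambda h[k])$ for $k\ge1$.

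Suppose first that $s=1$. On $|z|<1/q$ we have $\operatorname{Re}(1-h)<\frac1{2q}+\frac12$. Hence $|E(h)|\le C\lambda e^{y/(2q)}$, with $C$ independent of $q$. When this bound is at most $\frac12$, Cauchy's estimate and $h[k]=(1-q)q^{k-1}$ give

$$\left|\frac{h_2[k]}{h[k]}-1\right|\le\frac{C\lambda\,e^{y/(2q)}}{1-q}\qquad(k\ge1).\tag{10}$$

Suppose next that $s<1$, and put $\zeta=qz$. For $|\zeta|<1$, the argument of $(1-\zeta)^{-s}$ is at most $\pi s/2$ in absolute value. So $\operatorname{Re}h\ge c|1-\zeta|^{-s}-C$. It follows that $|E(h)|\le C\lambda$ and, for small $\lambda$,

$$\left|\frac d{d\zeta}\log\big(1+E(h)\big)\right|\le C\lambda\,|1-\zeta|^{-s-1}\exp\big(-c|1-\zeta|^{-s}\big)\le C\lambda.$$

The coefficients of the logarithm are therefore at most $C\lambda q^k/k$ in absolute value. Since $\binom{k+s-1}k\ge s/k$, we again have $|h_2[k]/h[k]-1|\le C\lambda$.

In both cases $h_2$ is real on $[0,1]$, and its defining equation gives $h_2(0)=0$ and $h_2(1)=1$. With $\lambda=c\epsilon$, it is therefore a burst law in $\mathcal N(h,\epsilon)$, and $D=0$. Lemma 4 and (8) finish the proof. ∎

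The first equation of (7) says that $F_1'(1)=F_2'(1)$. Differentiating $D=0$ at $z=1$ then shows that the two burst laws have the same mean. So the lower bound remains true if the mean burst length is known.

### 4.3 Short Bursts

Let $\mathcal G_q$ be the class of burst laws with $\Pr(B>k)\le q^k$ for all $k$.

**Theorem 4**

1. *For all $d\ge1$ and $n\ge C$, $\ \mathcal R_n(\mathcal B_d)\ge\exp(-C\log n/\log\log n)$.*
2. *For every $\kappa>0$, $\ \liminf_n\mathcal R_n(\mathcal B_{\lceil\kappa\log n\rceil})>0$.*
3. *For every $q\in(0,1)$, with constants independent of $q$,*
$$c\,e^{-a/q}\le\liminf_n\mathcal R_n(\mathcal G_q)\le\limsup_n\mathcal R_n(\mathcal G_q)\le C\,e^{-a/(5q)}.$$

**Proof:** *Part 1.* This is the standard moment matching argument (Wu and Yang, 2019), with $h_1=h_2=z$. Take equally spaced points $y_0,\ldots,y_L$ spanning a fixed interval inside $(a,b)$, where $L=\lceil3\log n/\log\log n\rceil$. Let $\xi$ be the signed measure for which $\int f\,d\xi$ is the divided difference of $e^yf(y)/y$ at these points.

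Then $\int e^{-y}y^k\,d\xi=0$ for $1\le k\le L$, and the total variation norm $W$ of $\xi$ is at most $C^L$. Writing $e^y/y=1/y+(e^y-1)/y$ gives

$$\int d\xi=\frac{(-1)^L}{y_0\cdots y_L}+O(1/L!).$$

Put $\mu_1=\delta_{y_0}+\xi^+/W$ and $\mu_2=\delta_{y_0}+\xi^-/W$. Their masses differ by at least $C^{-L}$, while $\sum_k|D[k]|\le\sum_{k>L}b^k/k!\le n^{-2}$. Apply Lemma 4.

*Part 2.* Take the pair from Theorem 3 with $s=1$ and $q=e^{-2/\kappa}$. Replace $B$ by $\min(B,\lceil\kappa\log n\rceil)$ in both laws. Each law changes by $O(n^{-2})$ in total variation, so $\sum_k|D[k]|=O(n^{-2})$. Apply Lemma 4.

*Part 3.* For the lower bound, use the geometric pair with parameter $3q/4$ and $\lambda=ce^{-a/q}$. Since $y<3a/2$, (10) gives $\frac23h[k]\le h_2[k]\le\frac43h[k]$ when $c$ is small. Both laws then lie in $\mathcal G_q$, and (8) and Lemma 4 apply.

For the upper bound, restrict $\hat h$ in (2) to $\mathcal G_q$, a compact class that is closed under truncation. As in Theorem 1, it suffices to bound $\Delta$ when $h_1,h_2\in\mathcal G_q$ and $D=0$. At $z=-1/(3q)$,

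$$1-h_i(z)=(1-z)\sum_{k\ge0}\Pr(B>k)\,z^k\ge\frac1{3q}\Big(1-\sum_{k\text{ odd}}3^{-k}\Big)\ge\frac1{5q}.$$

Now (4) gives $|\Delta|\le Ce^{-a/(5q)}$. ∎

### 4.4 Unrestricted Bursts

Suitable bursts can hide every difference between two vocabularies, apart from the number of observed types.

**Lemma 5** *Let $\mu_1,\mu_2$ be any nonzero finite measures on $[a,b]$ with $F_1(1)=F_2(1)$. There are burst laws $h_1,h_2$ with exponentially decaying tails such that $F_1\circ h_1=F_2\circ h_2$.*

**Proof:** The function $\psi=F_2^{-1}\circ F_1$ is real analytic near $[0,1]$, fixes $0$ and $1$, and has positive derivative. Choose a rectangle

$$U=\{u:-\beta<\operatorname{Re}u<1+\beta,\ |\operatorname{Im}u|<\beta\}$$

on which $\psi$ is analytic, $\operatorname{Re}\psi'\ge c$ and $|\psi'|\le C$. On $U$ we have $|\psi(u)|\le C|u|$, and $\operatorname{Im}\psi(u)\ge c\operatorname{Im}u$ when $\operatorname{Im}u\ge0$.

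Consider the following multiple of the generating function of Sibuya (1979):

$$f(z)=(1+\beta/2)\big(1-(1-z)^\alpha\big).$$

Its coefficients are positive for $0<\alpha<1$. Given $X\ge3$, for small $\alpha$ it maps the disc $|z|\le X$, slit along $[1,X]$, into $U$. It also satisfies $|f|\le C\alpha\log X$ on $|z|=X$. Cauchy's formula on the slit disc gives

$$(\psi\circ f)[k]=\frac1\pi\int_1^X\frac{\operatorname{Im}\psi(f(x+i0))}{x^{k+1}}\,dx+O\big(\alpha X^{-k}\log X\big).$$

Here $\operatorname{Im}f(x+i0)=(1+\beta/2)(x-1)^\alpha\sin\pi\alpha$. So the integrand is nonnegative, and the interval $[2,3]$ alone contributes at least $c\alpha3^{-k}$. Choosing $X$ large and then $\alpha$ small makes $(\psi\circ f)[k]$ positive for every $k\ge1$.

Finally, choose $x_0\in(0,1)$ with $f(x_0)=1$. Put $h_1(z)=f(x_0z)$ and $h_2=\psi\circ h_1$. Both are burst laws with radius of convergence at least $1/x_0>1$. ∎

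**Theorem 5** *Let $\mathcal H$ be the class of all burst laws, or of all those with exponentially decaying tails. Then*

$$\lim_{n\to\infty}\mathcal R_n(\mathcal H)=\frac{e^{-a}-e^{-b}}{2-e^{-a}-e^{-b}}.$$

*The limit is attained by the estimator $2V/(2-e^{-a}-e^{-b})$.*

**Proof:** By Lemma 1, $V/|\Omega|$ lies within $o(1)$ of $[1-e^{-a},1-e^{-b}]$ with probability tending to one, uniformly over sources. This gives the upper bound.

For the lower bound, apply Lemmas 5 and 4 to $\mu_i=\delta_{y_i}/(1-e^{-y_i})$, where $a<y_1<y_2<b$. Then let $y_1\downarrow a$ and $y_2\uparrow b$. ∎

## 5 Results and Discussion

Table 1 collects the results.

| Class of burst laws | Minimax relative error |
|---|---|
| Length at most a fixed $d$ | $\exp(-\Theta(\log n/\log\log n))$ |
| Length at most $(\log n)^\kappa$, $\kappa<1/2$ | tends to $0$ |
| Length at most $\lceil\kappa\log n\rceil$, $\kappa>0$ | bounded away from $0$ |
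| Within $1\pm\epsilon$ of a negative binomial law, shape $>1$ | tends to $0$ |
| Within $1\pm\epsilon$ of a negative binomial law, shape $\le1$ | asymptotically at least $c\epsilon$ |
| $\Pr(B>k)\le q^k$, small $q$ | asymptotically $\exp(-\Theta(1/q))$ |
| Unrestricted | tends to $(e^{-a}-e^{-b})/(2-e^{-a}-e^{-b})$ |

Table 1: Estimating vocabulary size from the profile, for fixed $0<a<b$ and $0<\epsilon<1$.

We draw attention to the following points.

- The exponential decay rate of the bursts does not decide consistency. Shape 2 with $q=0.99$ allows it, while geometric bursts with $q=0.01$ do not, although the latter are far shorter.
- Above the threshold, nothing needs to be known about the burst law. At or below it, knowing every burst probability to within a factor $1\pm\epsilon$ leaves a worst-case error of order at least $\epsilon$, however large the corpus.
- The unavoidable error is tiny when repetition is rare (Theorem 4), but it can be large otherwise. For $a=1/2$ and $b=2$, the limit in Theorem 5 is about 37%.
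- The lower bounds concern the profile alone. They show that in some cases further information, such as the document boundaries used by Baroni and Evert (2007), is necessary.
- Our estimator uses $a$ and $b$, and we make no claim about its running time or its accuracy on real corpora. We have not located the largest tolerable burst length between $(\log n)^{1/2-o(1)}$ and $\log n$, nor the constants in the exponents of Table 1.

## 6 Conclusion

Consistent estimation of vocabulary size in the LNRE model does not require independent tokens, or a parametric model of their repetitions. It survives every unknown steep burst law, and bounded bursts cost at most a constant factor in the exponent of the error. Within the negative binomial family, the guarantee ends exactly at the geometric law. From that point on, two vocabularies of different sizes can produce indistinguishable frequency profiles.
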